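# The Price of Layering in Traffic Engineering with Elastic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—A traffic engineer sets routes and measures traffic. Congestion control then adjusts that traffic to maximize a utility which the engineer does not know. We ask how much of the jointly optimal utility can be reached through this interface, with no access to prices and no change to congestion control. We assume exact steady-state measurements and nonnegative, increasing, strictly concave utilities. On every network, after finitely many probing rounds, the engineer can settle on a routing that attains a fraction arbitrarily close to $(1-1/e)/2\approx0.316$ of the joint optimum, or better. Three limits hold in the worst case over networks with prescribed paths. No policy guarantees more than $1/2$. Any constant fraction requires a number of rounds exponential in the number of paths, which is what our policy uses. Policies that keep the last measured traffic within capacity, as conventional traffic engineering does, guarantee no constant fraction. We also prove a constant-factor guarantee for proportionally fair users with unknown weights.

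## I. INTRODUCTION

An internet service provider (ISP) engineers its network by measuring a traffic matrix and computing routes that carry it well. When the traffic is elastic, the measurement is itself a product of the routes. A user may send little because it has little use for bandwidth, or because it has been placed behind a bottleneck. Our concern is *how well a traffic engineer can do when it controls only the routing and observes only the traffic*. We call the worst-case loss against the joint optimum of routing and congestion control the price of layering.

Lim and Tang [1] model this interaction as an alternation between traffic engineering and network utility maximization (NUM) [2]. They observe that the alternation never lowers utility but can stall short of the joint optimum, whatever the link cost. They then obtain optimality for a relaxed objective by redesigning the congestion feedback. Their work leaves open what can be achieved if the feedback is left alone.

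On the networking side, Anderson and Anderson [3] study the stability of measurement-based routing under congestion control. He et al. [4] find by simulation that the two layers typically work well together, and obtain optimality for sufficiently elastic traffic by tuning a link penalty. Other schemes route on congestion prices [5], [6], which carry the marginal utilities across the layer boundary. Without prices, a guarantee for all utilities can be had from oblivious routing. Its competitive ratio is logarithmic in undirected networks with all paths available [7], but polynomial in directed networks [8]. We know of no earlier guarantee for this interface that is independent of the network.

On the economic side, our question is one of revealed preference [9]. Algorithms that steer agents with unknown objectives typically post tolls or prices [10], [11]. Our engineer can post neither. The work closest to ours in technique is that of Bachrach et al. [12]. In monotone games where each player receives at least its marginal contribution, they show that strong Nash equilibria attain half of the optimal welfare. Such equilibria need not exist. Their substitute dynamics lose a logarithmic factor and require the players' utilities to be added up, which our engineer cannot do.

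We formulate the model in Section II. In Section III, we show that conventional policies can lose a polynomial factor. Section IV contains the main result, that *the price of layering is bounded by an absolute constant*. The measurements need not identify the utilities or the optimal routing. Nevertheless, one routing is good for all utilities consistent with them. In Section V, we show that no policy guarantees more than $1/2$ and that exponentially many rounds are necessary. We treat proportional fairness in Section VI and conclude in Section VII.

## II. MODEL FORMULATION

We use the model and notation of [1]. A network has directed links with finite positive capacities $c$ and a set of $N$ users, also denoted $N$. A superscript $i$ refers to a user. User $i$ has $K^i$ prescribed acyclic paths, which need not be all paths between its endpoints. Let $K=\sum_iK^i$, and let $H$ be the link-path incidence matrix.

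A routing $Q=\mathrm{diag}(q^1,\dots,q^N)$ gives each user a probability vector $q^i$ of split ratios over its paths. Traffic $x\ge0$ produces link loads $HQx$. We call $x$ *routable* if $HQx\le c$ for some $Q$. The routable vectors form a convex set, since path flows can be averaged.

Except in Section VI, each utility $U^i:[0,\infty)\to[0,\infty)$ is continuous, increasing and strictly concave. We write $U(x)=\sum_iU^i(x^i)$, and likewise for other profiles of functions. Under routing $Q$, congestion control settles at

$$x(Q)=\arg\max\{U(x):x\ge0,\ HQx\le c\}.\tag{1}$$

The joint optimum is $\mathrm{OPT}=\max_QU(x(Q))$.

The engineer knows $H$ and $c$. In round $t$ it installs a routing $Q(t)$ and measures $x(t)=x(Q(t))$ exactly. A *policy* is any rule, possibly randomized, that chooses $Q(t)$ from the network and the past routings and measurements. A policy is *conventional* if

$$HQ(t+1)x(t)\le c\quad\text{for all }t\ge1.\tag{2}$$

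The capacity-constrained alternation of [1] is conventional for every traffic engineering objective.

We emphasize what a policy lacks. It sees no utility values, prices or transients. It cannot limit a user's rate, inject traffic or alter the feedback.

In our examples, a path is specified by the set of named links it crosses. Any such specification can be realized in a directed acyclic graph. Order the named links, give each user its own source and destination, and complete each path with connector links whose capacities are too large to bind.

## III. CURRENT INTERACTION AND ITS LOSS

We begin with a network in which no routing suits most groups of users.

**Example 1.** (Lines through a point) Let $p$ be prime. The users are the $p^2$ nonvertical lines of the plane $\mathbb F_p^2$. There is a link $a_i$ for each line $i$ and a link $e_v$ for each point $v$, all of capacity one. User $i$ has one path for each point $v\in i$. This path crosses $a_i$ and the links $e_u$ with $u\in i\setminus\{v\}$.

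Let $N_v$ be the set of $p$ users through $v$. These lines share no other point. If each takes its path $v$, they can therefore all send at rate one.

Under a general routing, all of their traffic on other paths crosses $e_v$. Since $x^i\le1$, every feasible $x$ satisfies

$$\sum_{i\in N_v}x^i\le1+B_v(Q),\qquad B_v(Q)=\sum_{i\in N_v}q^i_v.\tag{3}$$

Here $0\le B_v(Q)\le p$. Moreover $\sum_vB_v(Q)=p^2$, so $B_v(Q)$ has mean one for a uniformly random point $v$.

**Theorem 1.** *For every prime $p$, there are a network with $N=p^2+p^3$ users and a distribution over utilities on which every conventional policy has, in every round,*

$$\mathbb E\,[U(x(t))/\mathrm{OPT}]\le3/p=O(N^{-1/3}).$$

*Proof:* For each of the $p^3$ paths in Example 1, add a private unit link to that path and a new user who crosses only this link. Choose $v$ uniformly and let $\eta=1/(20N)$. Users in $N_v$ have utility $\ln(1+x)+\eta\sqrt x$. All others have utility $\eta\sqrt x$.

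Every rate in (1) is positive, because all utilities have infinite slope at zero. Every private link is full, since otherwise its new user could send more. Constraint (2) thus forbids any split ratio from increasing. Hence $Q(t)=Q(1)$, which is independent of $v$. By (3), the expected utility is at most $2+\eta N=2.05$, whereas $\mathrm{OPT}\ge p\ln2$. ■

A constant guarantee therefore requires routings under which the last measured traffic would not fit. Congestion control must then decide who yields, and the engineer can learn from the decision.

## IV. A CONSTANT GUARANTEE FROM TRAFFIC ALONE

Our policy probes a fixed set of routings, forms a weighted average of the measured traffic vectors, and routes that average. We first construct the probes.

**Lemma 2.** *For $\varepsilon\in(0,1)$, there is a product set $G=G^1\times\dots\times G^N$ of at most $(9/\varepsilon)^K$ routings such that, for every routable $x$, some $Q\in G$ satisfies $HQ(1-\varepsilon)x\le c$.*

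*Proof:* Let $M^i=\lceil K^i/\varepsilon\rceil$. Let $G^i$ consist of the vectors $b/\mathbf 1^Tb$, where $b$ is a nonnegative integer vector with $1\le\mathbf 1^Tb\le M^i$. Then

$$|G^i|\le\binom{M^i+K^i}{K^i}\le\big(e(2+1/\varepsilon)\big)^{K^i}\le(9/\varepsilon)^{K^i}.$$

Given split ratios $q^i$ that carry $x$, take $b_j=\lfloor M^iq^i_j\rfloor$. Then $\mathbf 1^Tb\ge M^i-K^i\ge(1-\varepsilon)M^i$. Hence $(1-\varepsilon)b_j/\mathbf 1^Tb\le q^i_j$, and no path flow increases. ■

We use only the following consequence of (1) to interpret the probes.

**Lemma 3.** *For any routings $Q$ and $\tilde Q$,*

$$\sum_{i:\,q^i=\tilde q^i}U^i(x^i(Q))\le U(x(\tilde Q)).\tag{4}$$

*Proof:* Start from $x(Q)$ and set to zero the rate of every user whose split differs. The result is feasible under $\tilde Q$, and utilities are nonnegative. ■

Suppose $x(Q)$ has been measured for all $Q\in G$, and let $X$ be the convex hull of these vectors. Call a profile $W=(W^i)$ a *candidate* if:

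- each $W^i$ is nonnegative, nondecreasing and concave on $[0,\infty)$;
- each $W^i$ is affine on the closed interval between consecutive points of $\{0\}\cup\{x^i(Q):Q\in G\}$, and constant from the last point on;
- inequality (4) holds with $W$ in place of $U$ for all $Q,\tilde Q\in G$.

Throughout, $x(Q)$ denotes the measured traffic, which is the same for all candidates. As in Afriat's approach [9], the conditions are finitely many homogeneous linear inequalities in the values at the breakpoints. The candidates therefore form a polyhedral cone known to the engineer. Write

$$W^*=\max_{Q\in G}W(x(Q)).$$

Different candidates may favor entirely different routings. The next lemma shows that their interests can always be reconciled at a constant loss.

**Lemma 4.** *For any candidates $W_1,\dots,W_n$,*

$$V:=\max_{x\in X}\sum_{s=1}^nW_s(x)\ \ge\ \frac{1-1/e}{2}\sum_{s=1}^nW_s^*.$$

The proof starts from a routing that is good for one candidate and withdraws its users one at a time. This telescoping step is borrowed from [12, Theorem 7]. The difficulty is that each withdrawal is charged at a different routing, so the charges need not add up to the value of any routable traffic. We choose random withdrawal times for which the charges of all users and all candidates become expectations under a single random routing. Conflicts between candidates cost a factor $1-1/e$, as in fair contention resolution [13].

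We use the Mecke equation [14, Theorem 4.1]. For a Poisson process $\Pi$ with $\sigma$-finite intensity measure $\Lambda$ and any measurable $h\ge0$, it states that

$$\mathbb E\sum_{\xi\in\Pi}h(\xi,\Pi)=\int\mathbb E\,h(\xi,\Pi+\xi)\,\Lambda(d\xi),\tag{5}$$

where $\Pi+\xi$ is $\Pi$ with the point $\xi$ added.

*Proof:* **Step 1: Affine bounds.** Extend each $W^i_s$ affinely to negative arguments, using its right slope at zero. Let $\hat x$ attain $V$. By optimality, $\sum_sW_s$ has a supergradient $g$ at $\hat x$ with $g^T(x-\hat x)\le0$ on $X$. By the sum rule, $g^i=\sum_sg^i_s$, where $g^i_s\ge0$ is a supergradient of $W^i_s$ at $\hat x^i$. Put

$$a^i_s=W^i_s(\hat x^i)-g^i_s\hat x^i\ \ge\ W^i_s(0)\ \ge\ 0.$$

Fix $\delta>0$. Since $X$ is bounded, we can raise the slopes slightly to numbers $m^i_s>0$ such that, with $m^i=\sum_sm^i_s$,

$$W^i_s(y)\le a^i_s+m^i_sy\quad\text{for }y\ge0,\tag{6}$$

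$$\sum_{s,i}a^i_s+\sum_im^ix^i\le V+\delta\quad\text{for }x\in X.\tag{7}$$

Define $\gamma^i_s=m^i/m^i_s$. Then $\sum_s1/\gamma^i_s=1$ for every user $i$.

**Step 2: A random routing.** Let $Q_s\in G$ attain $W_s^*$. A *proposal* is a tuple $\xi=(s,\theta,r,\tau)$ consisting of a type $s$, an age $\theta\ge0$, a rank $r\in[0,1]$ and a deadline $\tau^i$ for each user.

Let $\Pi$ be the following Poisson process of proposals. Independently for each type $s$, the ages form a unit-rate Poisson process on $[0,\infty)$. Each point receives a uniform rank and exponential deadlines $\tau^i$ of rates $\gamma^i_s$, all independent.

A proposal *claims* user $i$ if $\theta<\tau^i$. The number of proposals that claim $i$ and have rank below $r$ is Poisson with mean

$$r\sum_s\int_0^\infty e^{-\gamma^i_s\theta}\,d\theta=r.\tag{8}$$

In particular, each user almost surely has finitely many claimants, with distinct ranks. User $i$ *follows* its claimant of lowest rank. If that claimant has type $s$, the user takes its split from $Q_s$. Unclaimed users take their splits from $Q_1$. This defines a routing $Q(\Pi)$, which lies in $G$ because $G$ is a product set.

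**Step 3: Aging one extra proposal.** Fix $s$. Independently of $\Pi$, draw a rank $r$ and deadlines $\tau$ as for type $s$. Let

$$Q[\theta]=Q\big(\Pi+(s,\theta,r,\tau)\big).$$

Let $E^i$ be the event that no proposal of $\Pi$ with rank below $r$ claims $i$. User $i$ follows the extra proposal exactly when $E^i$ holds and $\theta<\tau^i$. Otherwise its split is the same as in $Q(\Pi)$. By (8),

$$\Pr(E^i)=\int_0^1e^{-r}\,dr=1-1/e.$$

On $E^i$, the routings $Q[0]$ and $Q_s$ agree at user $i$. Applying (4) to $W_s$ gives

$$\mathbb E\,W_s(x(Q[0]))\ge(1-1/e)W_s^*.\tag{9}$$

Now increase $\theta$. The deadlines are almost surely distinct, and after the last one $Q[\theta]=Q(\Pi)$. The routing changes only at deadlines. At $\tau^i$ only the split of user $i$ can change, and only on $E^i$. By (4), the resulting decrease in $W_s(x(Q[\theta]))$ is at most the value of $W^i_s$ at the rate of user $i$ just before the change.

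Let $Z^i(\theta)$ be the value that $\mathbf 1_{E^i}\,x^i(Q[\theta])$ would take if the extra proposal's deadline $\tau^i$ were replaced by $\infty$. By (6), the decrease at $\tau^i$ is at most $a^i_s+m^i_sZ^i(\tau^i)$. The process $Z^i$ is independent of $\tau^i$, so

$$
\begin{aligned}
m^i_s\,\mathbb E Z^i(\tau^i)
&=m^i_s\gamma^i_s\int_0^\infty e^{-\gamma^i_s\theta}\,\mathbb EZ^i(\theta)\,d\theta\\
&=m^i\int_0^\infty\mathbb E\big[\mathbf 1\{\theta<\tau^i\}Z^i(\theta)\big]\,d\theta\ =\ m^iJ^i_s,
\end{aligned}
$$

where

$$J^i_s=\int_0^\infty\mathbb E\big[\mathbf 1\{i\text{ follows the extra proposal at age }\theta\}\,x^i(Q[\theta])\big]\,d\theta.$$

Adding the decreases and using (9), we obtain

$$(1-1/e)W_s^*\le\mathbb E\,W_s(x(Q(\Pi)))+\sum_ia^i_s+\sum_im^iJ^i_s.\tag{10}$$

**Step 4: Summing over candidates.** Apply (5) with

$$h(\xi,\Pi)=\mathbf 1\{i\text{ follows }\xi\text{ in }\Pi\}\,x^i(Q(\Pi)).$$

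The right side of (5) is $\sum_sJ^i_s$. A user follows at most one proposal, so

$$\sum_sJ^i_s\le\mathbb E\,x^i(Q(\Pi)).$$

Summing (10) over $s$ now gives

$$(1-1/e)\sum_sW_s^*\le\mathbb E\sum_sW_s(x(Q(\Pi)))+\mathbb E\Big[\sum_{s,i}a^i_s+\sum_im^ix^i(Q(\Pi))\Big].$$

Since $x(Q(\Pi))\in X$, the first term is at most $V$. The second is at most $V+\delta$ by (7). Let $\delta\to0$. ■

We can now prove the main result.

**Theorem 5.** *For every network and every $\varepsilon\in(0,1)$, there is a deterministic policy that probes at most $(9/\varepsilon)^K$ routings and then keeps one routing $\bar Q$ forever. For all continuous, nonnegative, increasing and strictly concave utilities,*

$$U(x(\bar Q))\ \ge\ (1-\varepsilon)\,\frac{1-1/e}{2}\,\mathrm{OPT}.$$

*Proof:* Let $\rho=(1-1/e)/2$ and probe the set $G$ of Lemma 2. We claim that some $\bar x\in X$ satisfies

$$W(\bar x)\ge\rho W^*\quad\text{for every candidate }W.\tag{11}$$

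The left side is linear in $W$ and the right side is sublinear. It thus suffices to check a finite set of generators of the candidate cone. Generators with $W^*=0$ impose no condition. Scale the others, $W_1,\dots,W_n$, so that $W_s^*=1$. With $\mu$ ranging over probability vectors, the minimax theorem gives

$$\max_{x\in X}\min_sW_s(x)=\min_\mu\max_{x\in X}\sum_s\mu_sW_s(x).$$

It applies because both sets are compact and convex, and the sum is continuous, concave in $x$ and linear in $\mu$. By Lemma 4 for the candidates $\mu_sW_s$, the right side is at least $\rho$. This proves the claim.

Condition (11) depends only on the measurements. The engineer selects such an $\bar x$. It is routable by convexity, and the engineer installs any $\bar Q$ with $H\bar Q\bar x\le c$.

Let $\hat U^i$ interpolate the true utility linearly between the breakpoints and be constant after the last one. Then $\hat U\le U$, with equality at every measured vector. By Lemma 3, $\hat U$ is a candidate. If $x^*$ is jointly optimal, then (1), (11) and Lemma 2 give

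$$U(x(\bar Q))\ge U(\bar x)\ge\hat U(\bar x)\ge\rho\max_{Q\in G}U(x(Q))\ge\rho\,U((1-\varepsilon)x^*).$$

Concavity and nonnegativity give $U((1-\varepsilon)x^*)\ge(1-\varepsilon)\mathrm{OPT}$. ■

*Remark.* The Poisson process appears only in the analysis. The probes are fixed in advance, and $\bar x$ solves a finite, though very large, linear program. The last step is ordinary traffic engineering, with any objective, applied to $\bar x$.

*Remark.* Lim and Tang close by asking about other cross-layer interactions. The proof of (11) uses nothing about links. It applies whenever an upper layer chooses one of finitely many settings for each user, a lower layer maximizes a separable nonnegative nondecreasing concave utility, any users may be given rate zero, and the setting of an idle user does not affect feasibility.

## V. LIMITS OF ALL POLICIES

We first show that the constant in Theorem 5 is within a factor $1-1/e$ of an upper bound that holds with unlimited probing.

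**Theorem 6.** *For every $k\ge2$ and $\delta>0$, there are a network with $k+1$ users and a distribution over utilities on which every policy has, in every round,*

$$\mathbb E\,[U(x(t))/\mathrm{OPT}]\le\frac12+\frac1{2k}+\delta.$$

*Proof:* Take unit links $a,e_1,\dots,e_k$. User $j\ge1$ has the single path $e_j$. User 0 has $k$ paths, and its path $j$ crosses $a$ and every $e_l$ with $l\ne j$. Write $q$ for its split.

For $\eta>0$, let $\varphi(x)=\ln(1+\eta x)/\eta$. Its slope is at most one, and at least $1/(1+\eta)$ on $[0,1]$. Choose $v$ uniformly from $\{1,\dots,k\}$. Set $U^v=\varphi$ and $U^0=A\varphi$ with $A=(1+\eta)(1+k\eta)$. The remaining users have utility $\eta\varphi$.

The vector $(1,q_1,\dots,q_k)$ is feasible. If $x^0=1-\sigma$, then link $e_j$ forces $x^j\le q_j+\sigma$. Relative to that vector, users $1,\dots,k$ gain at most $(1+(k-1)\eta)\sigma$ in total, while user 0 loses at least $(1+k\eta)\sigma$. Hence $x(Q)=(1,q_1,\dots,q_k)$ for every $v$.

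The measurements reveal nothing about $v$, so $\mathbb E\,q_v(t)=1/k$. The expected utility is at most $A+1/k+\eta$. Routing user 0 on path $v$ shows that $\mathrm{OPT}\ge(A+1)/(1+\eta)$. As $\eta\to0$, the ratio of these bounds tends to $(1+1/k)/2$. ■

Next we show that adaptivity and randomization cannot remove the exponential number of probes.

**Theorem 7.** *For every prime $p$ and integer $n\ge1$, there are a network with $K=np^3+1$ paths and a distribution over utilities such that, for every policy and every $T$,*

$$\Pr\Big[\max_{t\le T}U(x(t))>\frac8p\,\mathrm{OPT}\Big]\le Te^{-n/(3p)}.$$

*Proof:* Take $n$ disjoint copies of Example 1. Add a user 0 whose only path crosses every named link. Choose independent uniform points $v_1,\dots,v_n$, one in each copy. With $\varphi(x)=\ln(1+x)$, give utility $\varphi$ to the users through the chosen points, $8n\varphi$ to user 0, and $\varphi/(np^2)$ to all others. Then $\mathrm{OPT}\ge np\ln2$.

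Let $B(Q)=\sum_{l=1}^nB_{v_l}(Q)$. If $x^0=1-\sigma$, each named link has capacity $\sigma$ left. By (3), scaled by $\sigma$, the other users obtain at most $\sigma(n+B(Q)+1)$. User 0 loses at least $4n\sigma$. Thus $B(Q)<2n$ implies $x(Q)=(1,0,\dots,0)$, with utility $8n\ln2\le(8/p)\mathrm{OPT}$.

For fixed $Q$, the variable $B(Q)/p$ is a sum of independent variables in $[0,1]$ and has mean $n/p$. The Chernoff bound gives $\Pr[B(Q)\ge2n]\le e^{-n/(3p)}$.

Fix the policy's random choices, and consider the $T$ routings it would use if every measurement were $(1,0,\dots,0)$. They do not depend on the chosen points. Except with probability at most $Te^{-n/(3p)}$, all of them have $B(Q)<2n$. In that case, by induction on $t$, they are the routings actually used. ■

*Remark.* Fix a target fraction $\alpha$ with $0<\alpha<(1-1/e)/2$, and take a prime $p>16/\alpha$. Theorems 5 and 7 show that the worst-case number of rounds needed to reach $\alpha\,\mathrm{OPT}$ in expectation is $e^{\Theta(K)}$.

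## VI. PROPORTIONALLY FAIR USERS

Now let $U^i(x)=w^i\ln x$, with unknown weights $w^i>0$. These utilities take negative values, so Theorem 5 does not apply. We measure performance by the weighted geometric mean rate

$$\Gamma(Q)=\exp\Big(\sum_iw^i\ln x^i(Q)\Big/\sum_iw^i\Big).$$

All rates are positive. The first-order condition at $x(\tilde Q)$, applied to the feasible vector in the proof of Lemma 3, gives

$$\sum_{i:\,q^i=\tilde q^i}w^i\,\frac{x^i(Q)}{x^i(\tilde Q)}\le\sum_iw^i.\tag{12}$$

Here the final choice is simpler: the engineer may fit any consistent weights and act as if they were true.

**Theorem 8.** *Let the users be weighted proportionally fair, and let $G$ be any finite product set of routings. Let $\hat w>0$ satisfy (12), in place of $w$, for all $Q,\tilde Q\in G$. If $\bar Q$ maximizes $\sum_i\hat w^i\ln x^i(Q)$ over $G$, then*

$$\Gamma(\bar Q)\ge e^{-1-\pi^2/6}\max_{Q\in G}\Gamma(Q).$$

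*Proof:* Let $Q^*$ maximize $\Gamma$ on $G$. For $S\subseteq N$, let $Q_S$ agree with $Q^*$ on $S$ and with $\bar Q$ elsewhere. Put

$$y^i(S)=\ln\frac{x^i(Q_S)}{x^i(\bar Q)},\qquad D(S)=\sum_iw^iy^i(S).$$

We have $D(\emptyset)=0$ and must show that $D(N)\le(1+\pi^2/6)\sum_iw^i$.

For $i\in S$, apply (12) to $Q=Q_S$ and $\tilde Q=Q_{S\setminus i}$. Using $e^z\ge1+z$, we get

$$D(S)-D(S\setminus i)\le w^i\big[1+y^i(S)-y^i(S\setminus i)\big].\tag{13}$$

This is essentially the bound of Cole et al. [15] on one user's externality under proportional fairness.

The choice of $\bar Q$ gives $\sum_i\hat w^iy^i(S)\le0$. Inequality (12) for $\hat w$, with $Q=\bar Q$ and $\tilde Q=Q_S$, gives $\sum_{i\notin S}\hat w^ie^{-y^i(S)}\le\sum_i\hat w^i$. Adding these, with $\psi(y)=e^{-y}-1+y$, yields

$$\sum_{i\in S}\hat w^i\big(y^i(S)-1\big)+\sum_{i\notin S}\hat w^i\psi(y^i(S))\le0.\tag{14}$$

Give the users independent exponential deadlines $\tau^i$ of rates $\hat w^i/w^i$, and let $S_\theta=\{i:\tau^i>\theta\}$. Define the following functions of $\theta>0$:

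$$\beta^i=e^{-\theta\hat w^i/w^i},\qquad A^i=\mathbb E\,y^i(S_\theta\cup i),\qquad C^i=\mathbb E\,y^i(S_\theta\setminus i).$$

Remove users at their deadlines, sum (13), and take expectations. Since $\tau^i$ has density $(\hat w^i/w^i)\beta^i$ and is independent of the other deadlines,

$$D(N)\le\int_0^\infty\sum_i\hat w^i\beta^i(1+A^i-C^i)\,d\theta.\tag{15}$$

Taking expectations in (14) at $S=S_\theta$ and using convexity of $\psi$ gives

$$\sum_i\hat w^i\big[\beta^i(A^i-1)+(1-\beta^i)\psi(C^i)\big]\le0.$$

Subtract this nonpositive quantity from the integrand of (15). The coefficient of $\hat w^i$ becomes

$$1+\beta^i-C^i-(1-\beta^i)e^{-C^i}\le\beta^i-\ln(1-\beta^i),$$

again by $e^z\ge1+z$. Changing variables from $\theta$ to $\beta^i$ in each term, we conclude that

$$D(N)\le\sum_iw^i\int_0^1\frac{\beta-\ln(1-\beta)}{\beta}\,d\beta=\Big(1+\frac{\pi^2}6\Big)\sum_iw^i.\qquad■$$

*Remark.* With the set $G$ of Lemma 2, the geometric mean rate is at least $(1-\varepsilon)/15$ of its jointly optimal value. No averaging of routings is needed. Taking $G$ to be all single-path routings therefore gives a single-path routing within a factor 15 of the best one.

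## VII. CONCLUSION

For nonnegative, increasing, strictly concave utilities and exact steady-state measurements, the best fraction of the joint optimum that a traffic engineer can guarantee from traffic alone lies between $(1-1/e)/2$ and $1/2$. Hiding the utilities from the network layer thus costs only a constant factor in the long run. In the worst case, reaching that factor takes exponentially many rounds and requires routings that conventional traffic engineering would reject. Our policy establishes what the interface permits, and it makes no promise about utility during probing.

We have not determined the exact constant. It also remains open which classes of networks admit a constant guarantee in polynomially many rounds, and whether Theorem 8 has an analogue for weighted $\alpha$-fair utilities with $\alpha>1$.
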